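# CarryMark: Feedback Lowers the Dispersion of Distortion-Free LLM Watermarking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distortion-free multi-bit watermark embeds a message in the output of a large language model (LLM) without changing the distribution of the text. Gilani et al. found the capacity of this problem, and remarked that the watermarker has unused feedback that might lower the error probability. We determine how much it does at rates near capacity, where the error probability is governed by the channel dispersion. For almost every source with finitely many next-token distributions, we give a single-letter formula for the optimal dispersion with feedback. It is attained by CarryMark, a block scheme that cancels the fluctuation of one block in the next and preserves the text distribution exactly. For almost every source in which two next-token distributions share a token, feedback strictly lowers the dispersion, and so strictly raises the error exponent at all rates close enough to capacity. In a two-token example it divides the asymptotic number of tokens needed by more than 5.8, and the factor can be arbitrarily large. For the source worked out by Gilani et al., the dispersion does not change.

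## I. Introduction

A *multi-bit watermark* hides a message, such as a user identifier, in the tokens that an LLM generates. It is *distortion-free* if, to anyone without the key, the text has exactly the distribution of the LLM [2]. Gilani et al. [1] modeled this task as coding for a channel whose state, the next-token distribution, is known causally to the watermarker and is hidden from the decoder. They derived the capacity $C$ and built the watermark ArcMark. Their conclusion observes that the watermarker has feedback, because it produces the channel output itself, and suggests that this should improve the error probability or the complexity.

Near capacity, the error probability depends on one constant, the *dispersion* $V$. Embedding at rate $C-\Delta$ with error probability $\epsilon$ takes about $2V\log(1/\epsilon)/\Delta^2$ tokens. For ordinary memoryless channels, the known results on lowering this constant by feedback are negative [11]. We ask two questions:

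**Q1)** What is the smallest dispersion of a watermarker with feedback?

**Q2)** How can it be reached without any change to the distribution of the text?

Our starting point is that the information density $\imath$ of a token is a sum of two terms. One is a function $\lambda$ of the token and its distribution, which comes from the dual of the capacity problem. The law of its sum is fixed by the distortion-free constraint. The other, $\imath-\lambda$, is noise. Feedback cannot remove either fluctuation, but it can make them cancel. When the capacity-achieving input law is unique, and outside a null set of sources, our result reads

$$\sqrt V=\operatorname{sd}\big(\lambda+(\imath-\lambda)\big),\qquad \sqrt{V_{\rm fb}}=\sup_\lambda\big|\operatorname{sd}(\lambda)-\operatorname{sd}(\imath-\lambda)\big|,$$

where $\operatorname{sd}$ is standard deviation and $\lambda$ ranges over the dual solutions.

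Our main contributions are as follows.

- We introduce CarryMark, an exactly distortion-free feedback watermark (Theorem 3.1).
- We find the dispersion in the model of [1] (Theorem 4.1). We prove a converse for feedback on every finite source, and show that it is attained on almost every source (Theorem 4.2).
- We show that, for almost every source, feedback lowers the dispersion if and only if two next-token distributions share a token (Corollary 4.3).
- We show that correlating the keys across tokens cannot replace feedback (Theorem 4.4).

### I.1 Related Work

**Limits of multi-bit watermarking.** The capacity formula of [1] adapts Shannon's theorem on causal state information [3]. Guo et al. [4] treat noncausal access to the token distributions, and He et al. [5] study trade-offs under a sequence-level distortion constraint. Wang and Moulin [6] give error exponents for perfectly secure steganography with a cover known in advance. The closest work on feedback is by Guo et al. [7], who build a variable-length scheme on posterior matching [8]. Here the text length is fixed. To our knowledge, the dispersion of the watermarking channel was not previously known, with or without feedback.

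**Feedback near capacity.** Dispersion and moderate deviations for ordinary channels are developed in [9, 10], and the feedback case in [11]. Timid/bold coding improves the second-order rate at a fixed error probability when optimal inputs have different variances [12]. Mahmood and Wagner [13] extend it to constraints on the mean and variance of a cost. In our problem the constraint fixes the whole law of the output process. The gain persists as the error probability vanishes, and it occurs even when the optimal input is unique.

**Ideas used.** Giving each message several candidate codewords is due to Gel'fand and Pinsker [14]. Using a conditional distribution function to obtain a variable independent of the past is the device behind posterior matching [8]. Acting on private information while the public process keeps its law resembles Kyle's model of insider trading [15]. Our converse combines the change of measure of [17] with the elementary bound on a sum with given marginals [16].

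## II. Problem Statement

**Notation.** Logarithms are natural, except in Section V. We write $X^t=(X_1,\dots,X_t)$ and $\|f\|=(\mathbb E f^2)^{1/2}$. The standard normal distribution function is $\Phi$, and $1/0=\infty$.

As in [1], the next-token distributions $Q_1,Q_2,\dots$ on a finite vocabulary $\mathcal X$ are i.i.d. Their law $P_Q$, the *source*, has finite support $\mathcal Q$. The watermarker and decoder share i.i.d. keys $S_t$, uniform on $[0,1]$. The message $M$ is uniform on $\lceil e^{nR}\rceil$ values, and the watermarker has private randomness $Z$. All these are independent. The decoder computes $\hat M$ from $(X^n,S^n)$, and $P_e=\Pr(\hat M\ne M)$.

We compare three classes of watermarkers.

- **Memoryless:** $X_t$ is sampled afresh from a law that depends on $(t,M,S_t,Q_t)$. This is the class in the problem statement of [1], and it contains ArcMark.
- **Open-loop:** $X_t$ is a function of $(M,S^t,Z,Q_t)$.
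- **Feedback:** $X_t$ is a function of $(M,S^t,Z,X^{t-1},Q^t)$.

Feedback includes the earlier distributions, which an LLM computes from the prompt and the earlier tokens. Every watermarker must be distortion-free:

$$\Pr(X_t=x\mid M,X^{t-1},Q^t)=Q_t(x)\quad\text{for all }x,t.\tag{1}$$

Equivalently, given $M$, the pairs $(Q_t,X_t)$ are i.i.d. with law $P_Q(q)q(x)$. We call their sequence the *transcript*.

A *strategy* is a map $w:\mathcal Q\to\mathcal X$ with $q(w(q))>0$ for all $q$. Let $\mathcal W$ be the set of strategies, $\mu_w$ the law of $w(Q)$, and $\pi=\mathbb E Q$. Define

$$\imath(w,q)=\log\frac{\mu_w(w(q))}{\pi(w(q))},\qquad d(w)=\mathbb E\,\imath(w,Q)=D(\mu_w\|\pi).$$

Let $\mathcal D$ be the set of laws $P$ on $\mathcal W$ with $P\{w:w(q)=x\}=q(x)$ for all $q,x$. Under such a law we take $W\sim P$ independent of $Q$, and $X=W(Q)$. The capacity formula of [1] becomes the linear program

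$$C=\max_{P\in\mathcal D}\sum_wP(w)\,d(w).\tag{2}$$

Let $\mathcal D^*$ be its set of maximizers.

Unless stated otherwise, $R=C-\Delta$, and limits are taken along an arbitrary sequence of pairs $(n,\Delta)$ with $\Delta\downarrow0$ and $n\Delta^2\to\infty$. Let $P_e^*$ be the infimum of $P_e$ over a class. The class has *dispersion $v$* if

$$\lim\frac{-\log P_e^*}{n\Delta^2}=\frac1{2v}.\tag{3}$$

Its dispersion is *at most* $v$ if the lower limit is at least $1/(2v)$, and *at least* $v$ if the upper limit is at most $1/(2v)$. Since the sequence is arbitrary, (3) implies that the error exponent at rate $R$ is $(1+o(1))(C-R)^2/(2v)$ as $R\uparrow C$, when $v>0$.

## III. CarryMark: A Distortion-Free Feedback Watermark

CarryMark is built from a law $P\in\mathcal D^*$ and a *splitting* of the information density under $P$:

$$\imath(W,Q)-C=\zeta(W,Q)+\psi(W,Q)-h(W),\tag{4}$$

$$\mathbb E[\zeta\mid W]=0,\qquad\mathbb E[\psi\mid Q,X]=0,\qquad\|\psi\|=\|h\|=\tau>0.\tag{5}$$

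These conditions imply $\mathbb Eh=0$. Over a long block, the sum of $\psi$ is nearly independent of the transcript, while the sum of $h$ depends only on the codeword. The watermarker picks each block's codeword so that its sum of $h$ cancels the previous block's sum of $\psi$.

The text is cut into $K$ frames, each with $J$ blocks of $\ell$ tokens. Leftover tokens are sampled without a watermark. The scheme has three stages.

**Message encoding.** For every message and block, the key specifies $\ell$ independent *candidates* $(w_1,\dots,w_\ell)\sim P^{\otimes\ell}$. The candidates are ranked by increasing *score* $\ell^{-1/2}\sum_th(w_t)$, with ties broken by index.

**Message embedding.** Each frame starts with a fresh private $U_1$, uniform on $(0,1)$. In block $j$ the watermarker takes the candidate for $M$ of rank $\lceil\ell U_j\rceil$ and outputs $X_t=W_t(Q_t)$. Let $\mathsf T_j$ be the transcript of the block, and put

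$$\Psi_j=\ell^{-1/2}\sum_{t\in\text{block }j}\psi(W_t,Q_t).$$

Let $G(\cdot\mid\mathsf T_j)$ be the conditional distribution function of this sum given the block's transcript, computed for i.i.d. strategies with law $P$. The watermarker then draws

$$U_{j+1}\ \text{uniformly from}\ \big[G(\Psi_j-\mid\mathsf T_j),\ G(\Psi_j\mid\mathsf T_j)\big].\tag{6}$$

**Message decoding.** The decoder returns a message that maximizes

$$\sum_{\text{blocks}}\ \max_{\text{candidates}}\ \sum_t\log\frac{\mu_{w_t}(X_t)}{\pi(X_t)}.\tag{7}$$

It needs neither the $Q_t$ nor the $U_j$.

**Theorem 3.1.** *CarryMark satisfies (1) exactly for all $\ell,J,K$. If a splitting (4)–(5) exists, the feedback class has dispersion at most $\|\zeta\|^2$.*

The proof is in Appendix A. We next show that the best splitting is optimal among all feedback schemes.

## IV. Dispersion of Multi-bit Watermarking

We begin with the baseline, proved in Appendix B.

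**Theorem 4.1.** *For every source, the memoryless class has dispersion*

$$V=\min_{P\in\mathcal D^*}\operatorname{Var}_P\imath(W,Q).$$

*So does the class of feedback watermarkers for which (1) also holds conditionally on the past keys $S^{t-1}$.*

Thus a gain from feedback requires that the keys stay hidden, as they do in (1).

A *price* is a solution of the dual of (2). Explicitly, it is a function $\lambda(q,x)$, defined where $q(x)>0$, such that

$$\mathbb E\lambda(Q,X)=C,\qquad\bar\lambda(w):=\mathbb E\lambda(Q,w(Q))\ge d(w)\quad\text{for all }w\in\mathcal W.\tag{8}$$

Prices exist by linear programming duality. Equality holds in (8) on the support of every $P\in\mathcal D^*$. Define

$$V_{\rm fb}=\sup_{\text{prices }\lambda}\ \min_{P\in\mathcal D^*}\big(\operatorname{sd}(\lambda)-\operatorname{sd}_P(\imath-\lambda)\big)^2,\tag{9}$$

where $\lambda$ is evaluated at $(Q,X)$ and $\imath$ at $(W,Q)$.

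**Assumptions.** Let $\Sigma$ be the product, over $q\in\mathcal Q$, of the probability simplices on the supports of the $q$. Strategies are the vertices of $\Sigma$. The tuple $(q)_{q\in\mathcal Q}$ is a point of $\Sigma$, and $\mathcal D$ consists of the laws on vertices with this point as their mean. The source is *regular* if the support of some $P\in\mathcal D^*$ affinely spans $\Sigma$.

"Almost every source" refers to Lebesgue measure on $\Sigma$, with the weights and supports fixed arbitrarily. An irregular source lies in one of the finitely many proper affine subspaces spanned by vertices. Hence almost every source is regular.

For a regular source, two prices differ by a function of $q$ alone. Indeed, the difference of their $\bar\lambda$ extends to an affine function on $\Sigma$ that vanishes on a spanning set. So

$$\beta=\lambda-\mathbb E[\lambda\mid Q]$$

does not depend on the price, and the prices are exactly the functions $C+\beta+f(q)$ with $\mathbb Ef(Q)=0$. For $P\in\mathcal D^*$, define $\alpha_P$ and $\xi_P$ by

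$$\alpha_P(q)=\mathbb E_P[\imath\mid Q=q]-C,\qquad\imath-C=\alpha_P+\beta+\xi_P.\tag{10}$$

Then $\mathbb E[\xi_P\mid Q]=0$, and equality in (8) gives $\mathbb E[\xi_P\mid W]=0$. Put $a_P=\|\alpha_P\|$, $b=\|\beta\|$ and $c_P=\|\xi_P\|$. Our main result is proved in Appendix C.

**Theorem 4.2.** *For every source, the feedback class has dispersion at least $V_{\rm fb}$. For every regular source, its dispersion is exactly*

$$V_{\rm fb}=\min_{P\in\mathcal D^*}\big[a_P^2+(b-c_P)^2\big].\tag{11}$$

By comparison, $V=\min_P[a_P^2+\|\beta+\xi_P\|^2]$. Feedback acts as if the correlation between $\beta$ and $\xi_P$ were $-1$. The next result, proved in Appendix D, says when this is a strict improvement.

**Corollary 4.3.**

1. *If the supports of the distributions in $\mathcal Q$ are pairwise disjoint, then $V_{\rm fb}=V$.*
2. *If two supports intersect, then $V_{\rm fb}<V$ for almost every source.*
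3. *The source of [1], where $Q$ is uniform on a uniformly random pair of tokens, is regular and has $V_{\rm fb}=V$.*

CarryMark also makes the strategies dependent across time, which an open-loop watermarker can do. To separate the two effects, consider a regular source with $V>0$ and set

$$v_P=\operatorname{Var}_Pd(W),\qquad\sigma_P^2=\operatorname{Var}_P\imath-v_P,\qquad\theta=\frac1{\max\{b,\sqrt V\}}.$$

Here $v_P\le b^2$, because $d(W)=C+\mathbb E[\beta\mid W]$ under $P\in\mathcal D^*$. Define

$$\sqrt{V_{\rm ol}}=\min_{P\in\mathcal D^*}\Big[\theta v_P+\sigma_P\sqrt{1-\theta^2v_P}\Big].\tag{12}$$

**Theorem 4.4.** *For such a source, the open-loop class has dispersion at least $V_{\rm ol}$. If $b^2\le V$, its dispersion is exactly $V$. For almost every source with two intersecting supports, $V_{\rm ol}>V_{\rm fb}$.*

The proof is in Appendix E.

## V. Numerical Results

We evaluate the formulas on two families, measuring information in bits. In both, each distribution gives probability $p>1/2$ to one token and $1-p$ to another, which we call *rare*.

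### V.1 Two Tokens

Let $Q$ be $(p,1-p)$ or $(1-p,p)$ with equal probability. The two constant strategies have $d=1$, and the other two have $d=0$. Give weight $1-p$ to each constant strategy and $2p-1$ to the strategy that outputs the likelier token. This law is feasible, and $\lambda=2\cdot\mathbf 1\{\text{rare}\}$ certifies that it is the unique optimizer. Its support spans the square $\Sigma$. We get $a_P=0$, $b^2=4p(1-p)$ and $c_P^2=2(1-p)$, so

$$V=2(1-p)(2p-1),\qquad\frac V{V_{\rm fb}}=\frac{\sqrt{2p}+1}{\sqrt{2p}-1}>3+2\sqrt2.$$

The ratio is unbounded as $p\downarrow1/2$.

Here the information delivered is the number of constant strategies used. By (1), the number of rare tokens must be binomial. Noise supplies part of the required fluctuation, and the number of constant strategies must supply the rest. If it moves independently of the noise, it needs variance $b^2-c_P^2$ per token. If it moves with the noise, it needs only $(b-c_P)^2$.

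### V.2 Three Tokens

We next perturb the three-token example of [1]. Let $Q$ be a uniformly random permutation of $(p,1-p,0)$, with $1/2<p<2/3$. Put $\omega=6p-3$ and $\gamma=4-6\log_2(3/2)$.

Spread weight $1-\omega$ evenly over the six strategies that follow a fixed ranking of the tokens. Spread weight $\omega$ evenly over the three strategies that avoid one token and otherwise output the likelier one. This law is feasible.

Take $\lambda=\frac23+\gamma(\mathbf 1\{\text{rare}\}-\frac12)$. Say that a strategy *splits* a pair of tokens if it gives different outputs for the two distributions on that pair. A strategy that splits $j$ pairs has $\bar\lambda\ge\frac23-j\gamma/6$. For $j=0,1,2,3$, its $d$ is at most $\frac23$, $\log_2\frac32$, $0.13$ and $0$, respectively. So (8) holds, with equality exactly on our nine strategies. They span $\Sigma$: the rankings span three dimensions, and each of the other three splits a different pair.

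Every optimizer gives weight $\omega$ to the second group, so $a_P^2+c_P^2$ is constant on $\mathcal D^*$. The symmetric law, which has $a_P=0$, therefore minimizes (11). For it,

$$b^2=\gamma^2p(1-p),\qquad c_P^2=(1-\omega)\Big(\frac29+\frac{\gamma^2}4\Big)+\frac{2\omega\gamma^2}9,\qquad V=(1-\omega)\Big(\frac29+\frac{\omega\gamma^2}{36}\Big).$$

| Source | $C$ | $V$ | $V_{\rm ol}$ | $V_{\rm fb}$ | $V/V_{\rm fb}$ |
|---|---|---|---|---|---|
| Two tokens, $p=0.6$ | 0.800 | 0.1600 | 0.0267 | 0.0073 | 22.0 |
| Two tokens, $p=0.75$ | 0.500 | 0.2500 | 0.0833 | 0.0253 | 9.9 |
| Two tokens, $p=0.9$ | 0.200 | 0.1600 | 0.0711 | 0.0233 | 6.9 |
| Three tokens, $p=0.6$ | 0.618 | 0.0905 | 0.0905 | 0.0198 | 4.6 |

In the last row, no open-loop scheme has smaller dispersion than the best memoryless one, so the whole gain is due to feedback.

## VI. Conclusion

Feedback improves the error probability of distortion-free watermarking, as Gilani et al. expected, and it does so near capacity at a fixed text length. The distortion-free constraint fixes the law of the text but leaves its coupling with the channel noise free. Formula (11) is the value of the best such coupling.

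**Broader Impact.** A decoding error can attribute text to the wrong user. Lower dispersion reduces that risk at a given rate and text length. It also makes shorter texts traceable, which matters for privacy.

**Limitations.** The results are asymptotic and concern i.i.d. sources with finitely many distributions. On the null set of irregular sources we prove only that the feedback dispersion lies between $V_{\rm fb}$ and $V$. We do not determine the second-order rate at a fixed error probability. CarryMark uses a random codebook and exhaustive decoding, and we have not tested it on an LLM.

# Appendix

We call a probability *negligible* if it is eventually below $e^{-An\Delta^2}$ for every constant $A$. Examples are $e^{-\delta n\Delta}$ and $e^{-\delta n}$ for fixed $\delta>0$.

## A. Proof of Theorem 3.1

*Distortion-freeness.* Condition on $M$. Frames are i.i.d., so consider one frame. We show by induction that $U_j$ is uniform given $\mathsf T_1,\dots,\mathsf T_{j-1}$. This holds for $j=1$.

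Suppose it holds for $j$. The candidates and distributions of block $j$ are independent of $U_j$ and the earlier transcripts. A uniform rank selects a uniformly random candidate. Hence, given the earlier transcripts,

$$\text{the pairs }(W_t,Q_t)\text{ in block }j\text{ are i.i.d. with law }P\otimes P_Q.\tag{13}$$

So $G(\cdot\mid\mathsf T_j)$ is the distribution function of $\Psi_j$ given $\mathsf T_1,\dots,\mathsf T_j$. Rule (6) is the randomized probability integral transform, so $U_{j+1}$ is uniform given these transcripts. This completes the induction. Since $P\in\mathcal D$, (13) implies (1).

*Cancellation.* Fix $J$ and let $\ell\to\infty$. Let $H_j$ be the score of the candidate used in block $j$.

Given $\mathsf T_j$, the summands $\psi(W_t,Q_t)$ are independent, bounded and centered, by (5) and (13). Their average conditional variance tends to $\tau^2$ in probability. By the Berry–Esseen theorem, $G(\cdot\mid\mathsf T_j)\to\Phi(\cdot/\tau)$ uniformly, in probability. Thus $U_{j+1}-\Phi(\Psi_j/\tau)\to0$ in probability.

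Let $\hat G$ be the empirical distribution function of the candidates' scores in block $j+1$. By the Dvoretzky–Kiefer–Wolfowitz inequality and the central limit theorem, it also tends uniformly to $\Phi(\cdot/\tau)$ in probability. The rank rule gives $\hat G(H_{j+1}-)\le U_{j+1}\le\hat G(H_{j+1})$. Thus $U_{j+1}-\Phi(H_{j+1}/\tau)\to0$ in probability.

By (13), $\Psi_j$ and $H_{j+1}$ have bounded fourth moments. Since $\Phi$ is continuous and strictly increasing, it follows that

$$\|\Psi_j-H_{j+1}\|\to0.\tag{14}$$

Let $Y=\ell^{-1/2}\sum(\imath(W_t,Q_t)-C)$, summed over the frame. By (4),

$$Y=\ell^{-1/2}\sum\zeta(W_t,Q_t)+\sum_{j<J}(\Psi_j-H_{j+1})+\Psi_J-H_1.$$

The terms $\zeta(W_t,Q_t)$ are martingale differences, because $Q_t$ is independent of $W_t$ and the past. Therefore

$$\mathbb EY=0,\qquad\mathbb EY^2\le Jv_J+o(1),\qquad v_J:=\big(\|\zeta\|+2\tau/\sqrt J\big)^2.$$

By (13), $Y$ is also a sum of $J$ normalized sums of bounded, centered i.i.d. variables. Hoeffding's lemma and Hölder's inequality bound $\mathbb Ee^{|Y|}$ uniformly in $\ell$. So, as $s\to0$ and $\ell\to\infty$,

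$$\log\mathbb Ee^{-sY}\le(Jv_J+o(1))\,s^2/2.\tag{15}$$

*Error probability.* Take $K=\lceil n\Delta^{3/2}\rceil$ and $\ell=\lfloor n/(JK)\rfloor$. Then $\ell\to\infty$, $\Delta\sqrt\ell\to0$ and $JK\log\ell=o(n\Delta)$. Fewer than $JK=o(n\Delta)$ tokens are left over. Fix $\delta\in(0,1/2)$.

The candidates of a wrong message are independent of the text, and $\sum_wP(w)\mu_w=\pi$. So for each of the $\ell^{JK}$ choices of candidates, $\prod_t\mu_{w_t}(X_t)/\pi(X_t)$ has mean one. By Markov's inequality and a union bound, the probability that (7) reaches $n(R+\delta\Delta)$ for some wrong message is at most $\ell^{JK}e^{-\delta n\Delta}$. This is negligible.

For the true message, (7) is at least $nC-o(n\Delta)+\sqrt\ell\sum_{i=1}^KY_i$, with i.i.d. copies $Y_i$ of $Y$. Apply Chernoff's bound and (15) with $s=(1-2\delta)\Delta\sqrt\ell/v_J$. The probability that this falls below $n(R+\delta\Delta)$ is at most

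$$\exp\Big(-(1-o(1))\frac{(1-2\delta)^2n\Delta^2}{2v_J}\Big).$$

Letting $\delta\to0$ and $J\to\infty$ finishes the proof. ∎

## B. Proof of Theorem 4.1

We first prove three lemmas that serve all the converses. Any watermarker can be written as $X_t=W_t(Q_t)$, where $W_t$ is a function of $(M,S^t,Z,Q^{t-1})$. By (1), $W_t\in\mathcal W$ almost surely. Let $\hat P$ be the empirical law of $W^n$, and put

$$I_n=\sum_{t=1}^n\imath(W_t,Q_t),\qquad F_\delta=\{I_n\le n(C-(1+\delta)\Delta)\}.$$

**Lemma B.1.** *For $\delta>0$, $\Pr(F_\delta)\le P_e+e^{-\delta n\Delta}$.*

*Proof.* Define $\Pr'$ by keeping the law of $(M,S^n,Z)$ and the rules for $W_t$, and changing each step as follows. First draw $X_t\sim\pi$ independently. Then draw $Q_t$ from $P_Q$ conditioned on $W_t(Q_t)=X_t$, or arbitrarily if that is impossible. On the support of $\Pr$, the likelihood ratio of $\Pr$ to $\Pr'$ is $e^{I_n}$. Under $\Pr'$, the pair $(X^n,S^n)$ is independent of $M$. Hence

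$$\Pr(F_\delta,\hat M=M)\le e^{nR-\delta n\Delta}\Pr{}'(\hat M=M)\le e^{-\delta n\Delta}.\qquad∎$$

**Lemma B.2.** *Let $T$ be a sum of $n$ martingale differences $D_t$ bounded by a constant $B$, and let $\langle T\rangle$ be the sum of their conditional variances. For fixed $y,v>0$,*

$$\Pr\big(T\ge yn\Delta\ \text{ and }\ \langle T\rangle\le nv\big)\le e^{-(1+o(1))n\Delta^2y^2/(2v)},\tag{16}$$

$$\Pr\big(T\le-yn\Delta\ \text{ or }\ \langle T\rangle<nv\big)\ge e^{-(1+o(1))n\Delta^2y^2/(2v)}.\tag{17}$$

*Proof.* Freedman's inequality [18] states that $\Pr(T\ge x,\langle T\rangle\le z)\le\exp(-x^2/(2z+2Bx))$. This gives (16).

For (17), fix $y'>y$ and put $s=y'\Delta/v$. Let $N$ be the first time at which the accumulated conditional variance reaches $nv$, or $n$ if there is none. For $t\le N$, tilt the conditional law of step $t$ by $e^{-sD_t}$. Call the resulting measure $\Pr'$.

A tilted step with original conditional variance $z_t$ has mean $-sz_t+O(s^2)$ and relative entropy $s^2z_t/2+O(s^3)$. By Chebyshev's inequality, $T$ differs from $-s\sum_{t\le N}z_t$ by $o(n\Delta)$ in $\Pr'$-probability. So the event $E$ in (17) has $\Pr'(E)\to1$. Also $D(\Pr'\|\Pr)\le(1+o(1))ns^2v/2$. Data processing gives

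$$\Pr{}'(E)\log\frac1{\Pr(E)}\le D(\Pr{}'\|\Pr)+\log2.$$

Letting $y'\downarrow y$ proves (17). ∎

**Lemma B.3.** *Let $\mathcal O$ be a neighborhood of $\mathcal D^*$ in the simplex on $\mathcal W$. For $\delta>0$, $\Pr(\hat P\notin\mathcal O,\ F_\delta^c)$ is negligible.*

*Proof.* Fix $\varepsilon>0$. By the Azuma–Hoeffding inequality and (1), the following hold outside an event of probability exponentially small in $n$.

- $I_n/n$ is within $\varepsilon$ of $\sum_w\hat P(w)d(w)$.
- The frequency of each pair $(q,x)$ is within $\varepsilon$ of both $P_Q(q)\hat P\{w:w(q)=x\}$ and $P_Q(q)q(x)$.

On $F_\delta^c$, for small $\Delta$, the law $\hat P$ then meets the constraints of (2) up to $O(\varepsilon)$ and has value at least $C-2\varepsilon$. By compactness, $\hat P\in\mathcal O$ if $\varepsilon$ is small enough. ∎

*Achievability.* Let $P$ attain $V$. Let $S_t$ assign to every message an independent strategy with law $P$, and decode by (7) with one candidate. This scheme is memoryless and distortion-free. Wrong messages are handled as in Appendix A. Chernoff's bound for the i.i.d. sum $I_n$ then gives dispersion at most $V$.

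*Converse.* Memoryless watermarkers satisfy (1) conditionally on $S^{t-1}$, so it suffices to treat the second class in the theorem. Assume $V>0$.

Given $(M,S^t,X^{t-1},Q^{t-1})$, draw each $W_t(q)$ with fresh randomness from the conditional law of $X_t$ when $Q_t=q$. This does not change the law of $(M,S^n,Q^n,X^n)$. By hypothesis, the law $P_t$ of $W_t$ given $(M,S^{t-1},W^{t-1},Q^{t-1})$ now lies in $\mathcal D$.

Put $m(P)=\mathbb E_P\imath$, which is at most $C$ on $\mathcal D$. Then $T=I_n-\sum_tm(P_t)$ is a martingale sum with $\langle T\rangle=\sum_t\operatorname{Var}_{P_t}\imath$. Fix $\delta\in(0,V/2)$. By compactness there is $A>0$ such that

$$\operatorname{Var}_P\imath\ge V-\delta-A\,(C-m(P))\quad\text{for all }P\in\mathcal D.$$

If $\langle T\rangle<n(V-2\delta)$, then $\sum_tm(P_t)\le n(C-\delta/A)$. In that case $F_\delta$ holds, for small $\Delta$, unless $T\ge n\delta/(2A)$, which has negligible probability. The event $T\le-(1+\delta)n\Delta$ also implies $F_\delta$. Apply (17) with $y=1+\delta$ and $v=V-2\delta$, then Lemma B.1, and let $\delta\to0$. ∎

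## C. Proof of Theorem 4.2

*Converse.* Fix a price $\lambda$, and put $u=\operatorname{sd}(\lambda)$ and $y_P=\operatorname{sd}_P(\imath-\lambda)$. As $P$ ranges over $\mathcal D^*$, $y_P$ fills an interval $[y_-,y_+]$. Let $\rho$ be the distance from $u$ to this interval. We must show that the dispersion is at least $\rho^2$, and may assume $\rho>0$. Define

$$L=\sum_t\big(\lambda(Q_t,X_t)-C\big),\qquad T=\sum_t\big(\imath(W_t,Q_t)-\lambda(Q_t,X_t)-d(W_t)+\bar\lambda(W_t)\big).$$

By (8), $I_n\le nC+L+T$. By (1), $L$ is a sum of centered i.i.d. variables of variance $u^2$. The terms of $T$ are martingale differences for the filtration generated by $(M,S^n,Z,Q^t)$. The quantity $\langle T\rangle/n$ is a linear function of $\hat P$ that equals $y_P^2$ at each $P\in\mathcal D^*$.

Fix $k>1/\rho$, and then $\delta>0$ with $k(\rho-2\delta)\ge1+\delta$.

*Case $u=y_++\rho$.* If $L\le-kun\Delta$ and $T<k(y_++2\delta)n\Delta$, then $F_\delta$ holds. By Lemma B.3, up to a negligible term,

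$$\Pr(F_\delta)\ge\Pr(L\le-kun\Delta)-\Pr\big(T\ge k(y_++2\delta)n\Delta,\ \langle T\rangle\le n(y_++\delta)^2\big).$$

*Case $u=y_--\rho$.* If $T\le-k(y_--\delta)n\Delta$ and $L<k(u+\delta)n\Delta$, then $F_\delta$ holds. By Lemma B.3, up to a negligible term,

$$\Pr(F_\delta)\ge\Pr\big(T\le-k(y_--\delta)n\Delta\ \text{ or }\ \langle T\rangle<n(y_--\delta)^2\big)-\Pr\big(L\ge k(u+\delta)n\Delta\big).$$

In both cases (17) bounds the first probability below by $e^{-(1+o(1))k^2n\Delta^2/2}$. By (16), the second decays with a strictly larger constant in the exponent. Lemma B.1 gives $P_e\ge e^{-(1+o(1))k^2n\Delta^2/2}$. Let $k\downarrow1/\rho$ and take the supremum over $\lambda$.

*Achievability.* Let the source be regular, and write $V'$ for the right side of (11). The laws with spanning support are dense in $\mathcal D^*$, since mixing with one such law gives another. The objective in (11) is continuous. So it suffices to achieve $a_P^2+(b-c_P)^2$ for each such $P$. We drop the subscript $P$.

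If $c=0$, this value is $\operatorname{Var}\imath$, and Theorem 4.1 applies. Otherwise put $\kappa=b/c$.

Let $\mathcal H$ be the space of functions $f(Q,X)$ with $\mathbb E[f\mid Q]=0$. The map $h\mapsto\mathbb E[h(W)\mid Q,X]$ sends centered functions of $W$ into $\mathcal H$. Its adjoint is $f\mapsto\mathbb E[f\mid W]$. Suppose $\mathbb E[f\mid W]=0$. Then the affine function on $\Sigma$ that extends $w\mapsto\mathbb Ef(Q,w(Q))$ vanishes on a spanning set. So $f$ depends only on $q$, and hence $f=0$. The adjoint is injective, so the map is onto.

We can therefore choose a centered $h$ with

$$\mathbb E[h(W)\mid Q,X]=-\beta-\kappa\,\mathbb E[\xi\mid Q,X].$$

Set

$$\psi=h+\kappa\xi+\beta,\qquad\zeta=\alpha+(1-\kappa)\xi.$$

Then (4) holds, $\mathbb E[\zeta\mid W]=0$, and $\mathbb E[\psi\mid Q,X]=0$. In the identity $h+\kappa\xi=\psi-\beta$, the two terms on each side are orthogonal. Hence

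$$\|h\|^2+\kappa^2c^2=\|\psi\|^2+b^2,$$

which gives $\|h\|=\|\psi\|$. Also $\|\zeta\|^2=a^2+(b-c)^2$. If $\|h\|>0$, apply Theorem 3.1. If $\|h\|=0$, then $\imath-C=\zeta$, and Theorem 4.1 applies. So the dispersion is at most $V'$.

*Matching the bounds.* The two parts show $V_{\rm fb}\le V'$. For the reverse inequality, put $\eta=\imath-C-\beta$. For $\kappa>0$ and centered $g(Q)$, define

$$\Gamma(P;\kappa,g)=\mathbb E_P\eta^2+b^2-\frac{b^2}\kappa-\kappa\,\mathbb E_P\Big(\eta-\frac g\kappa\Big)^2.$$

For $P\in\mathcal D^*$ we have $\eta=\alpha_P+\xi_P$, so the best $g$ is $\kappa\alpha_P$. The supremum over $\kappa$ is then $a_P^2+(b-c_P)^2$.

The function $\Gamma$ is continuous, affine in $P$, and concave in $(\kappa,g)$, and $\mathcal D^*$ is compact and convex. Under these conditions Sion's theorem [19] lets us exchange minimum and supremum:

$$V'=\sup_{\kappa,g}\ \min_{P\in\mathcal D^*}\Gamma(P;\kappa,g).$$

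By continuity we may restrict to $\kappa\ne1$. Put $f=g/(\kappa-1)$ and consider the price $\lambda=C+\beta+f$. It has $u^2=b^2+\|f\|^2$ and $y_P^2=\mathbb E_P(\eta-f)^2$. Expanding the squares gives

$$\Gamma(P;\kappa,g)=y_P^2+u^2-\Big(\kappa y_P^2+\frac{u^2}\kappa\Big)\le(y_P-u)^2.$$

By (9), $V'\le V_{\rm fb}$. ∎

## D. Proof of Corollary 4.3

*Part 1.* With disjoint supports, $\imath(w,q)=-\log q(w(q))$. So $\lambda(q,x)=-\log q(x)$ is a price and $\mathcal D^*=\mathcal D$. The law with independent coordinates $W(q)$ has full support, so the source is regular. Since $c_P=0$ for every $P$, (11) equals $V$.

*Part 2.* We use two claims.

**Claim D.1.** *If some support contains two tokens, then for almost every source, $v_P>0$ for all $P\in\mathcal D^*$.*

*Proof.* The laws $\mu_w$ depend only on the weights. If $\mu_w\ne\mu_{w'}$, then

$$d(w)-d(w')=\text{const}-\sum_x\big(\mu_w(x)-\mu_{w'}(x)\big)\log\pi(x).$$

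Moving the source in $\Sigma$ in the direction $w-w'$ moves $\pi$ in the direction $\mu_w-\mu_{w'}$. The expression is strictly decreasing along every such line, so its zero set is null. Hence, for almost every source, $d$ separates strategies with different output laws.

Two strategies that differ at exactly one $q$ have different output laws, so the law with independent coordinates shows $C>0$. Thus $\mu_W$ is not constant under any $P\in\mathcal D^*$, and neither is $d(W)$. ∎

**Claim D.2.** *Suppose the source is regular and $\xi_P=0$ for some $P\in\mathcal D^*$. Then $q(x)=q'(x)$ whenever $q,q'\in\mathcal Q$ both give $x$ positive probability.*

*Proof.* Take the price $\lambda=C+\beta+\alpha_P$, and put $m(q,x)=\pi(x)e^{\lambda(q,x)}$. Since $\xi_P=0$, every $w$ in the support of $P$ satisfies $\mu_w(w(q))=m(q,w(q))$ for all $q$. With $\varphi(z)=z\log z$, condition (8) reads

$$\sum_x\varphi(\mu_w(x))\le\sum_qP_Q(q)\log m(q,w(q)),\tag{18}$$

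with equality on the support of $P$.

Let $q(x),q'(x)>0$. Suppose that some $w$ in the support has $w(q')=x\ne w(q)$. Put $A=m(q,w(q))$, $B=m(q',x)$ and $z=P_Q(q)$. Change $w(q)$ to $x$, apply (18) to the new strategy, and subtract the equality for $w$:

$$\varphi(A-z)-\varphi(A)+\varphi(B+z)-\varphi(B)\le z\log m(q,x)-z\log A.$$

By strict convexity of $\varphi$, the left side exceeds $z\log B-z\log A$. Hence $m(q',x)<m(q,x)$.

Symmetrically, a strategy in the support with $w(q)=x\ne w(q')$ forces the opposite strict inequality. One with $w(q)=w(q')=x$ forces equality. So at most one of these three patterns occurs. Since $q(x)$ and $q'(x)$ are both positive, it is the third, and $q(x)=q'(x)$. ∎

Now suppose two supports intersect. The two distributions are distinct, so one of these supports contains two tokens. Almost every source is regular, satisfies Claim D.1, and gives a shared token two different probabilities. Let $P$ attain $V$. By (10) and (11),

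$$V=a_P^2+\|\beta+\xi_P\|^2\ge a_P^2+(b-c_P)^2\ge V_{\rm fb}.$$

Equality in the first inequality requires $\xi_P=0$, or $\beta=-\kappa\xi_P$ for some $\kappa\ge0$. Claim D.2 excludes the first. The second gives $\mathbb E[\beta\mid W]=0$, hence $v_P=0$, which Claim D.1 excludes.

*Part 3.* For this source, the proof of the capacity corollary in [1] shows that every strategy has $d(w)\le C$. It also shows equality for a strategy that follows a fixed ranking of the tokens. So the constant $C$ is a price, and the uniform law on rankings is optimal. Swapping two adjacent tokens in a ranking changes the strategy on that pair only, so the rankings span $\Sigma$. Thus the source is regular, $b=0$, and (11) equals $V$. ∎

## E. Proof of Theorem 4.4

*The lower bound.* For an open-loop watermarker, $W^n$ is independent of $Q^n$. Suppose that $P_e\le e^{-n\Delta^2/(2\nu^2)}$ along a subsequence, with $0<\nu<\sqrt{V_{\rm ol}}$. Choose $\nu'>\nu$ and $\delta>0$ with $(1+\delta)\nu'<\sqrt{V_{\rm ol}}-2\delta$, and put $z=\Delta/\nu'$. Below, $o_P(x)$ denotes a term whose ratio to $x$ tends to zero in probability under the measure at hand.

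Define the following continuous functions of $\hat P$:

$$\hat v=b^2-\sum_w\hat P(w)\operatorname{Var}\beta(Q,w(Q)),\qquad\hat\sigma^2=\sum_w\hat P(w)\operatorname{Var}\imath(w,Q),$$

$$\hat g=\theta\hat v+\frac{\hat\sigma^2}{\hat\sigma+\delta}\sqrt{1-\theta^2\hat v}.$$

At $P\in\mathcal D^*$, the first two equal $v_P$ and $\sigma_P^2$, so $\hat g\ge\sqrt{V_{\rm ol}}-\delta$. Thus $\mathcal O=\{\hat g>\sqrt{V_{\rm ol}}-2\delta\}$ is a neighborhood of $\mathcal D^*$. By Lemmas B.1 and B.3, eventually

$$\Pr\big(F_\delta\cup\{\hat P\notin\mathcal O\}\big)\le2e^{-n\Delta^2/(2\nu^2)}.\tag{19}$$

We use one Taylor expansion repeatedly. Tilt $n$ independent bounded variables, with average variance $r^2$, by $e^{-s\cdot\text{sum}}$, where $s=O(z)$. Under the tilted law, the sum is its original mean minus $nsr^2+o_P(nz)$, and the log-likelihood ratio is $ns^2r^2/2+o_P(nz^2)$.

Let $\Pr'$ have density proportional to $\exp(-\theta z\sum_t\beta(Q_t,X_t))$. The transcript is i.i.d., so under $\Pr'$ the log-likelihood ratio is $n\theta^2z^2b^2/2+o_P(nz^2)$. Since $\theta b\le1$ and $\nu<\nu'$, (19) gives $\Pr'(\hat P\in\mathcal O)\to1$.

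The variables $\beta(Q_t,X_t)$ are also independent given $W^n$, with average variance $b^2-\hat v$. Apply the expansion unconditionally and conditionally, and subtract. Writing $\bar\beta(w)=\mathbb E\beta(Q,w(Q))$, we get

$$\sum_t\bar\beta(W_t)=-n\theta z\hat v+o_P(nz),\qquad\log\frac{\Pr'(W^n)}{\Pr(W^n)}=\frac{n\theta^2z^2\hat v}2+o_P(nz^2).$$

Define $\Pr''$ by drawing $W^n$ from $\Pr'$ and then drawing the $Q_t$ independently, with laws proportional to

$$P_Q(q)\,e^{-s\,\imath(W_t,q)},\qquad s=\frac{z\sqrt{1-\theta^2\hat v}}{\hat\sigma+\delta}.$$

Under $\Pr''$, the log-likelihood ratio against $\Pr$ is at most $nz^2/2+o_P(nz^2)$. Since $d\le C+\bar\beta$,

$$I_n=\sum_td(W_t)-ns\hat\sigma^2+o_P(nz)\le nC-nz\hat g+o_P(nz).$$

Hence $\Pr''(F_\delta)\to1$, and so $\Pr(F_\delta)\ge e^{-(1+o(1))nz^2/2}$. This contradicts (19).

*The case $b^2\le V$.* Here $\theta=1/\sqrt V$ and $\sigma_P^2\ge V-v_P\ge0$. The bracket in (12) is therefore at least $v_P/\sqrt V+(V-v_P)/\sqrt V=\sqrt V$. So $V_{\rm ol}\ge V$. Memoryless watermarkers are open-loop, so the dispersion is exactly $V$.

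*Strict inequality.* Take a regular source that satisfies Claim D.1 and has $V_{\rm fb}<V$. If $b^2\le V$ we are done. Otherwise $\theta=1/b$. For $P\in\mathcal D^*$ put

$$r=\|\beta-\bar\beta(W)\|=\sqrt{b^2-v_P}<b.$$

The bracket in (12) equals $b-(r/b)(r-\sigma_P)$. If $\sigma_P\ge r$, it is at least $b>\sqrt{V_{\rm fb}}$. If $\sigma_P<r$, it exceeds $\sigma_P+b-r$. By (10),

$$\sigma_P^2=a_P^2+\|\beta-\bar\beta(W)+\xi_P\|^2\ge a_P^2+(r-c_P)^2.$$

The triangle inequality in the plane then gives

$$\sigma_P+b-r\ge\sqrt{a_P^2+(b-c_P)^2}\ge\sqrt{V_{\rm fb}}.$$

So the bracket exceeds $\sqrt{V_{\rm fb}}$ at every $P\in\mathcal D^*$. The minimum in (12) is attained, so $V_{\rm ol}>V_{\rm fb}$. ∎
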